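# The Value of Dynamic Sensor Activation under Non-Deterministic Delays: An Inverse-Square Law for Recurrent Systems and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching sensors on and off is meant to be cheaper than leaving a fixed set on. We determine how much of this saving survives when the round trip between sensors and agent takes anywhere from $0$ to $D$ event occurrences. We consider $n$-state discrete-event systems, specifications that require pairs of states to be distinguished, and the worst-case long-run average sensing cost. The optimum is taken over all deterministic policies driven by observed events. For recurrent instances, which include all strongly connected plants, the largest ratio of the optimal static cost to the optimal dynamic cost is $\Theta(\max\{1,n^2/(D+1)\}^2)$, with no restriction on the number of sensors. For every plant, once $D\ge n(n+1)/2-2$, some optimal policy switches at most once. It never switches if the initial state lies on a cycle. This threshold is exact up to an additive $3n$. At or above it, the optimal cost can be compared with a given number in polynomial space. For each $\epsilon>0$, the same comparison is undecidable on general instances with $D\ge(1/2-\epsilon)n^2$. We apply the results to fault diagnosis and extend the optimality of static sensing to several agents.

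## I. Introduction

Sensors consume resources while they are active, so an agent monitoring a discrete-event system (DES) should use them sparingly. Early work selected a fixed set of sensors [1], [2]. Dynamic activation lets this set depend on past observations. Cassez and Tripakis studied it for diagnosis and introduced the average cost used here [3], [4]. Policies that are minimal under inclusion were computed over transitions in [5], and the most permissive observer was developed further in [6], [7].

In a networked DES, readings and commands arrive late [8]. Hou, Weng and Li [9] formulated sensor activation over first-in-first-out (FIFO) channels with bounded non-deterministic delays. They compute an inclusion-minimal policy among those that are transition-based and *delay feasible*, a condition that makes the observation independent of the actual delays. This leaves open how cheap sensing can be when every policy is allowed, and whether switching over a slow network is worthwhile at all.

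We answer these questions in the following sense. Let $C$ be the least cost of an adequate fixed sensor set, and let $V(D)$ be the optimal average cost under round-trip delay at most $D$.

1. For recurrent instances with at most $n$ states, the largest value of $C/V(D)$ is of order $\max\{1,n^2/(D+1)\}^2$, uniformly in $n$ and $D$ (Theorem 2).
2. For every plant and $D\ge n(n+1)/2-2$, we give a formula for $V(D)$ and an optimal policy. The policy keeps all sensors on for a bounded time and then uses one fixed set forever (Theorem 1).
3. For general plants, deciding whether $V(D)<\beta$ is undecidable for each fixed $D$, and also under the promise $D\ge(1/2-\epsilon)n^2$ (Theorem 3).

The first two results rest on the fact that the network may deliver one command at once and hold back its successors. The main technical step shows that $O(n^2/(D+1))$ commands of any valid policy together form an adequate fixed set.

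Our pair graph is the usual device for finding indistinguishable states [10]. Delay thresholds are known for games under constant delay, where they are exponential in the size of the specification automaton [11]. Undecidability is known for mean-payoff games with imperfect information [12] and for selective monitoring of Markov chains [13]. Our reduction starts from the positivity problem for max-plus automata [14]–[16]. Its additional difficulties are that the agent cannot influence the plant, and that only about $\sqrt{2D}$ states are available.

Section II fixes the model. Sections III, IV and V treat large delays, the inverse-square law and computability. Sections VI and VII concern diagnosis and decentralized observation, and Section VIII concludes. Proofs are collected in the Appendix.

## II. Preliminaries

### A. System Model

The plant is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with language $\mathcal L(G)$. Every state is reachable and has an outgoing transition. Each event $\sigma\in\Sigma_o\subseteq\Sigma$ has a sensor of rational cost $c(\sigma)\ge0$. For $S\subseteq\Sigma_o$, let $c(S)=\sum_{\sigma\in S}c(\sigma)$, and let $P_S$ be the projection that erases events outside $S$.

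A *pair* is an unordered pair $\{p,p'\}$ of states, with $p=p'$ allowed. The specification is a set $\mathcal T$ of *forbidden* pairs. Throughout,
$$n=|Q|,\qquad N=n(n+1)/2,\qquad d=D+1 .$$
Thus $N$ is the number of pairs.

### B. Sensor Activation

A *policy* is any map $\pi:\Sigma_o^*\to2^{\Sigma_o}$. It is *static* if it is constant.

**Definition 1** (Run). A run of $\pi$ of length $t$ consists of a string $\sigma_1\cdots\sigma_t\in\mathcal L(G)$ and integers
$$0\le\tau_1\le\dots\le\tau_t,\qquad i-d\le\tau_i\le i-1 .$$
Put $o_0=\varepsilon$ and $S_i=\pi(o_{\tau_i})$. Put $o_i=o_{i-1}\sigma_i$ if $\sigma_i\in S_i$, and $o_i=o_{i-1}$ otherwise. The *observation* of the run is $o_t$.

We call $\pi(o_j)$ the *command of time $j$* and say that $S_i$ *governs* $\sigma_i$. Step $i$ is *prompt* if $\tau_i=i-1$. A run can always be extended by prompt steps. A run of length $t$ can also be extended by up to $d$ steps with $\tau_i=t$. We call this *freezing* the command of time $t$.

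**Definition 2** (Validity). A policy *confuses* $\{p,p'\}$ if two of its runs have the same observation and end in $p$ and $p'$. It does so *within time $t$* if both runs have length at most $t$. It is *valid* if it confuses no forbidden pair.

The observation of a prompt run on $s$ depends only on $P_{\Sigma_o}(s)$. Hence the static policy $\Sigma_o$ is valid whenever any policy is. We assume that it is.

**Remark 1.** Definition 1 is the channel model of [9] with unit occurrence times and $D=N_o+N_c$, where $N_o$ and $N_c$ bound the observation and control delays. There, the command of time $j$ takes effect just after event number $k(j)$, where $k$ is nondecreasing and $j\le k(j)\le j+D$. Every such $k$ is realized by delivering event $j$ just after event $\min\{k(j),j+N_o\}$.

The requirement of [9] is obtained by forbidding every pair from which a pair of their $\mathcal T_{spec}$ can be reached with at most $N_o$ events on each side. Their condition C2 makes a delay feasible policy a function of the observation, so our lower bounds on cost cover those policies. Our examples are instances of their model with $N_o=0$ and $N_c=D$.

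### C. Problem Formulation

Following [4], the cost of a policy is
$$J(\pi)=\limsup_{t\to\infty}\ \max_{\text{runs of length }t}\ \frac1t\sum_{i=1}^t c(S_i).$$

**Problem 1** (Optimal Sensor Activation). Determine $V(D)=\inf\{J(\pi):\pi\text{ valid}\}$, and compare it with the least cost $C$ of a valid static policy.

Increasing $D$ adds runs, so $V(D)$ is nondecreasing in $D$. The number $C$ does not depend on $D$, and $V(D)\le C$.

## III. Sensor Activation under Large Delays

### A. Pair Graph

**Definition 3** (Pair Graph). For $S\subseteq\Sigma_o$, the directed graph $\Gamma_S$ has the pairs as vertices. It has the edges
$$\{p,p'\}\to\{\delta(p,\sigma),\delta(p',\sigma)\}\quad(\sigma\in\Sigma),\qquad \{p,p'\}\to\{\delta(p,\sigma),p'\}\quad(\sigma\notin S),$$
whenever the transitions involved are defined. The *root* is $\{q_0,q_0\}$. The set $S$ is *safe for* $X\subseteq Q$ if no forbidden pair is reachable in $\Gamma_S$ from a pair of states of $X$.

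The pairs reachable from $\{p,p'\}$ are exactly the pairs $\{\delta(p,u),\delta(p',u')\}$ with $P_S(u)=P_S(u')$. A path with $\ell$ edges gives such strings of length at most $\ell$. In particular, the static policy $S$ is valid exactly when $S$ is safe for $\{q_0\}$. Enlarging $S$ can only delete edges.

**Lemma 1.** Suppose that $\pi$ confuses a pair $v$ within time $t$, with common observation $o$. Then every pair reachable from $v$ by at most $d$ edges of $\Gamma_{\pi(o)}$ is confused within time $t+d$.

The proof is in Appendix A.

### B. One Switch Suffices

Let $X(w)=\{\delta(q_0,s):s\in\mathcal L(G),\ P_{\Sigma_o}(s)=w\}$ be the state estimate when all sensors are on. Let $\gamma(X)$ be the least cost of a set that is safe for $X$. The set $\Sigma_o$ is safe for every $X(w)$, so $\gamma(X(w))$ is defined.

Let $\mathcal H$ be the product of $G$ with its observer. Its vertices are $(\delta(q_0,s),X(P_{\Sigma_o}(s)))$ for $s\in\mathcal L(G)$, and its edges extend $s$ by one event. Define
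$$V_\infty=\max\{\gamma(X):(q,X)\text{ lies on a cycle of }\mathcal H\}.$$

The *one-switch policy* $\pi^*$ issues $\Sigma_o$ until the observation first equals a string $w$ with $\gamma(X(w))\le V_\infty$. From then on it issues one fixed cheapest set that is safe for $X(w)$. This policy has finite memory and does not depend on $D$.

**Theorem 1.** For every $D$, the policy $\pi^*$ is valid and $J(\pi^*)\le V_\infty$. If $D\ge N-2$, then $V(D)=V_\infty$, so $\pi^*$ is optimal. If in addition $q_0$ lies on a cycle of $G$, then $V(D)=C$, so a static policy is optimal.

The proof is in Appendix B.

The next example shows that the threshold cannot be lowered by $3n-3$. In our constructions, *markers* are observable events that the proposed policies always sense.

**Example 1** (Timer). Take $k\ge3$ states and list all their two-element subsets as $\{p_i,p_i'\}$, $0\le i\le d$. Thus $d+1=k(k-1)/2$. For $1\le i\le d$, a marker $m_i$ has exactly the two transitions $p_{i-1}\to p_i$ and $p'_{i-1}\to p'_i$.

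Two different states can both execute $m_i$ only if they form pair number $i-1$. Hence the only marker strings executable from both $p_0$ and $p_0'$ are the prefixes of $m_1\cdots m_d$.

Add a state $q_0$ with an unobservable self-loop and unobservable transitions to $p_0$ and $p'_0$. Add an observable event $x$ from $p_d$ to a new state $e$, and a self-loop at $e$ with a new marker $\bot$. Markers cost $0$ and $x$ costs $1$. The only forbidden pair is $\{e,p'_d\}$. A valid static set must contain $x$, so $V_\infty=C=1$.

Now sense $x$ only while the observed markers spell $m_1\cdots m_i$ with $1\le i\le d$. Two runs that confuse $\{e,p'_d\}$ must both have marker string $m_1\cdots m_d$, followed in one of them by $x$. All $d$ commands that can govern this $x$ contain it, so the observations differ. The policy is therefore valid, and it pays for boundedly many steps. Hence $V(D)=0$, with $n=k+2$ and $D=(N-2)-(3n-3)$.

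## IV. The Inverse-Square Law

### A. Recurrent Instances

Example 1 has an infinite saving because its expensive phase occurs only once. We now consider plants that can repeat their operation.

**Definition 4** (Recurrence). Let $Q_r$ be the set of states from which a nonempty string leads to $q_0$. An instance is *recurrent* if every forbidden pair contains a state of $Q_r$.

Every instance with a strongly connected plant is recurrent. Section VI gives recurrent instances with permanent faults. Let $\mathcal R(n,D)$ be the supremum of $C/V(D)$ over recurrent instances with at most $n$ states and $C>0$.

### B. From Commands to a Static Set

By Lemma 1, a single command protects a pair for $d$ steps. The next lemma shows that few such commands together give permanent protection.

**Lemma 2.** Let $r=\lceil d/2\rceil$. Let $U\subseteq U'$ be sets of pairs such that $U$ contains the root and $|U'\setminus U|<r/2$. Suppose that each $v\in U$ has a set $S_v$ such that all pairs reachable from $v$ by at most $d$ edges of $\Gamma_{S_v}$ lie in $U'$. Then there is a union $S'$ of at most $1+3N/r$ of the sets $S_v$ such that all pairs reachable from the root in $\Gamma_{S'}$ lie in $U'$.

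The proof is in Appendix C. It cuts a thin breadth-first layer, an idea familiar from network flows [17]. Here a set $S_v$ may lengthen the paths through that layer without destroying them, so a greedy preparation is needed first.

**Proposition 1.** Consider a recurrent instance with $C>0$ and $d\le N$. Every valid policy has a run of length at most $4N$ that ends in $Q_r$ and whose observation $o$ satisfies $c(\pi(o))\ge dC/(7N)$.

The proof is in Appendix D.

The network can hold this command for $d$ steps out of every $O(N)$, which gives a second factor $d/N$. Both factors can be lost in the same plant.

**Proposition 2.** If $k^2\ge2d$, there is an instance with a strongly connected plant of at most $3k+1$ states for which $C/V(D)\ge k^4/(16d^2)$.

The proof is in Appendix E. The construction uses $O(k^2)$ events.

### C. Main Result

**Theorem 2.** Every recurrent instance with $D+1\le N$ satisfies
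$$V(D)\ \ge\ \frac1{42}\left(\frac{D+1}{N}\right)^{2}C. \tag{1}$$
For all $n\ge2$ and $D\ge0$,
$$\max\left\{1,\frac{n^2}{81(D+1)}\right\}^2\ \le\ \mathcal R(n,D)\ \le\ 42\max\left\{1,\frac{n(n+1)}{2(D+1)}\right\}^2. \tag{2}$$
The bounds (2) also hold if all sensors are required to have cost one.

The proof is in Appendix F.

**Remark 2.** In [9], transitions may have different minimum occurrence times. Suppose that these are at most $t_{\max}$, and put $D_-=\lfloor N_o/t_{\max}\rfloor+\lfloor N_c/t_{\max}\rfloor$. That model admits all our runs for $D_-$. Since its queues are bounded, it admits only runs for some finite $D_+$. Its optimal cost per event therefore lies between $V(D_-)$ and $V(D_+)$. Consequently, Theorem 1 and inequality (1) hold there with $D_-$ in place of $D$.

## V. Computing the Optimal Cost

**Theorem 3.** Consider the problem of deciding whether $V(D)<\beta$, given an instance, $D$ and a rational $\beta$.

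1. It is in PSPACE on instances with $D\ge n(n+1)/2-2$.
2. For every fixed $\epsilon>0$, it is undecidable on instances with $D\ge(1/2-\epsilon)n^2$.
3. It is undecidable for every fixed $D\ge0$.

Statements 2 and 3 hold when all sensors have cost one.

The proof is in Appendix G. In the reduction, the plant works in rounds, and the agent can save one sensor for one step in each round. It therefore prefers short rounds. Its choices between two sensors spell a word, and the number of unobserved events records the weight of a path labelled by that word. The instances used are not recurrent.

## VI. Application

A policy achieves *$K$-diagnosability* if it never confuses a string containing a fault followed by at least $K$ events with a fault-free string. We consider one fault type. As in [9, Sec. V], attach to the plant a counter in $\{-1,0,\dots,K\}$, where $-1$ means that no fault has occurred. Forbid the pairs with counter values $K$ and $-1$, and enlarge this set as in Remark 1 if $N_o>0$. Below, $n$ counts the states of the refined plant.

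**Corollary 1.** Suppose that from every state reachable without a fault, a nonempty fault-free string leads to the initial state. Then the optimal cost of delay $K$-diagnosability satisfies (1) for $D+1\le N$, and equals the static optimum for $D\ge N-2$.

Indeed, every forbidden pair contains a state with counter $-1$, and all such states belong to $Q_r$. Theorems 1 and 2 therefore apply.

**Corollary 2.** For general plants with $D=0$ and unit costs, it is undecidable whether $2$-diagnosability can be achieved at average cost below a given rational.

The proof is in Appendix H.

**Remark 3.** It is stated in [4] that a minimum-cost observer can be computed by solving a mean-payoff game. Corollary 2 shows that this cannot hold in general for the cost of [4, Def. 6], which counts unobserved steps. The cost of a computed finite-state optimal observer could be evaluated by [4, Thm. 6], and this would decide the problem above. The construction of the most permissive observer is not affected.

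## VII. Extension

Consider $m$ agents with their own sensors, policies $\pi_i$ and round-trip bounds $D_i$, as in [9, Sec. VI]. The specification is a set $\mathcal T'\subseteq Q^{m+1}$. The joint policy is *invalid* if there are strings $s,s_1,\dots,s_m$ whose end states form a tuple in $\mathcal T'$, such that each $\pi_i$ has runs on $s$ and $s_i$ with equal observations. Its cost is the worst-case long-run average of the agents' total sensing cost.

**Theorem 4.** Suppose that a valid joint policy exists, that $q_0$ lies on a cycle, and that $D_i\ge n^{m+1}$ for all $i$. Then some optimal joint policy is static.

The proof is in Appendix I.

## VIII. Conclusion

For recurrent instances, the largest possible saving from dynamic activation falls with the square of the delay bound. At a delay of about $n^2/2$ events it vanishes, and for general plants only one switch remains useful. At the same asymptotic threshold, the general optimization problem becomes decidable.

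These conclusions use the fact that any delay between zero and the bound is possible. They do not cover channels with a known constant delay or sensors that execute schedules locally. The extremal examples also use growing event sets, and the exact law for a fixed number of sensors is not determined here.

## Appendix

### A. Proof of Lemma 1

Put $S=\pi(o)$. The path gives strings $u,u'$ of length at most $d$ with $P_S(u)=P_S(u')$. Extend the two runs by $u$ and $u'$, freezing $S$ in each. Both extended runs have observation $oP_S(u)$, and they end in the required pair. ∎

### B. Proof of Theorem 1

*Validity.* Take two runs of $\pi^*$ with the same observation $o$. If no prefix of $o$ triggers the switch, every event was governed by $\Sigma_o$. The end states then form a pair that is not forbidden, by the standing assumption.

Otherwise write $o=wo'$, where $w$ triggers the switch to a set $S$. Cut each run at the first time its observation is $w$. Both states at the cuts lie in $X(w)$. Every later event is governed by $\Sigma_o$ or $S$, and both sets contain $S$. Hence both remaining strings have $S$-projection $P_S(o')$. Since $S$ is safe for $X(w)$, the final pair is not forbidden.

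*Cost.* Within $|\mathcal H|$ events, every string visits a vertex on a cycle of $\mathcal H$. The switch has been triggered by then. From $d$ steps later, each step costs at most $V_\infty$. Thus $J(\pi^*)\le V_\infty$.

*Optimality.* Every pair in $X(w\sigma)$ is reachable, in every $\Gamma_S$, from a pair in $X(w)$. So $\gamma$ is nonincreasing along edges of $\mathcal H$ and constant on cycles.

Let $\pi$ be valid and $d\ge N-1$. Let $o$ be the observation of the prompt run on a string $s$. Every state of $X=X(P_{\Sigma_o}(s))$ is the end of a prompt run with observation $o$. A pair reachable from a pair of $X$ in $\Gamma_{\pi(o)}$ is reachable by at most $N-1\le d$ edges. By Lemma 1 it is confused, and hence not forbidden. Therefore $\pi(o)$ is safe for $X$, and $c(\pi(o))\ge\gamma(X)$.

Now run promptly into a cycle of $\mathcal H$ on which $\gamma=V_\infty$, and repeat that cycle. All but finitely many steps cost at least $V_\infty$, so $J(\pi)\ge V_\infty$.

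Finally, suppose that $q_0$ lies on a cycle. Repeating it shows that some vertex $(q_0,X)$ lies on a cycle of $\mathcal H$. Since $q_0\in X$, we have $V_\infty\ge\gamma(X)\ge C\ge V(D)=V_\infty$. ∎

### C. Proof of Lemma 2

Let $h_S(v)\in\mathbb N\cup\{\infty\}$ be the distance in $\Gamma_S$ from $v$ to the complement of $U'$. It is nondecreasing in $S$, and
$$v\in U,\ S\supseteq S_v\quad\Longrightarrow\quad h_S(v)\ge d+1. \tag{3}$$
Put $A(S)=\{v:1\le h_S(v)\le r\}$. This set can only shrink as $S$ grows.

*Greedy preparation.* Start with $S=S_{\rm root}$. While some $v\in U$ satisfies $|A(S\cup S_v)|\le|A(S)|-r$, replace $S$ by $S\cup S_v$. This happens at most $N/r$ times. From now on, $S$ is the final set.

*A thin layer.* The layers $L_j=\{v:h_S(v)=j\}$, $1\le j\le r$, are disjoint subsets of $U'$. Fewer than $r/2$ of them meet $U'\setminus U$. So more than $r/2$ of them lie in $U$, and one of those, say $L_j$, has at most $2N/r$ elements. Put
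$$S'=S\cup\bigcup_{v\in L_j}S_v .$$
This is a union of at most $1+3N/r$ of the given sets.

*No path leaves $U'$.* Suppose that one does. Take a simple path in $\Gamma_{S'}$ from the root, stopped at its first vertex outside $U'$. It is also a path in $\Gamma_S$. Along it, $h_S$ starts above $d\ge j$, ends at $0$, and falls by at most one per edge.

Let $v_0$ be its last vertex with $h_S\ge j$, and let $v_1,v_2,\dots$ be the following vertices. Then $v_0\in L_j$. By (3), at least $d+1$ edges follow $v_0$. Thus $v_0,\dots,v_{r-1}$ are $r$ distinct vertices of $U'$ with $h_S\le j$, so they belong to $A(S)$.

The path also lies in $\Gamma_{S\cup S_{v_0}}$. By (3) and $2r\le d+1$, for $0\le i<r$,
$$h_{S\cup S_{v_0}}(v_i)\ge d+1-i\ge d+2-r>r .$$
Adding $S_{v_0}$ therefore removes $r$ vertices from $A(S)$. This contradicts the stopping rule of the preparation. ∎

### D. Proof of Proposition 1

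Let $F$ be the set of pairs with no state in $Q_r$. No transition enters $Q_r$ from outside, so no edge of a pair graph leaves $F$. By recurrence, $F$ contains no forbidden pair.

Let $U_i$ consist of $F$ and the pairs confused within time $id$. These sets increase with $i$, contain the root, and avoid $\mathcal T$. Put $r=\lceil d/2\rceil$. Since $(\lfloor2N/r\rfloor+1)r/2>N$, some $i\le2N/r$ has $|U_{i+1}\setminus U_i|<r/2$. For this $i$ we have $id\le4N$.

For $v\in F$, put $S_v=\emptyset$. For $v\in U_i\setminus F$, put $S_v=\pi(o)$, where $o$ is the observation of two runs confusing $v$ within time $id$. One of these two runs ends in $Q_r$.

By Lemma 1, the hypotheses of Lemma 2 hold with $U=U_i$ and $U'=U_{i+1}$. So a union of at most
$$1+3N/r\le1+6N/d\le7N/d$$
of the sets $S_v$ is safe for $\{q_0\}$. This union costs at least $C$. One of its sets therefore costs at least $dC/(7N)>0$. That set belongs to a pair outside $F$, which gives the required run. ∎

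### E. Proof of Proposition 2

*Plant.* Use the states $q_0$ and $a_i,b_i,e_i$ for $1\le i\le k$. Put $L=\lceil k^2/2\rceil$ and $g=\lfloor k^2/(2d)\rfloor$. Then $L+gd\le k^2$ and $g\ge k^2/(4d)$.

Arrange $L+gd$ distinct couples $(a_i,b_j)$ in a rooted tree. It has a trunk of $L$ vertices starting at $(a_1,b_1)$. Attached to the end of the trunk are $g$ branches, each a path of $d$ vertices. The transitions are as follows.

- Unobservable events $u,u'$ lead from $q_0$ to $a_1,b_1$.
- Each tree edge $(a,b)\to(a',b')$ has its own marker, with exactly the transitions $a\to a'$ and $b\to b'$.
- Each leaf $\ell=(a_i,b_j)$ has its own observable event $x_\ell$, from $a_i$ to $e_j$.
- A reset marker leads to $q_0$ from every other state.

Markers cost $0$, and each $x_\ell$ costs $1$. The forbidden pairs are $\{e_j,b_j\}$. After unreachable states are deleted, the plant is strongly connected.

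Every leaf is reachable from the root in every $\Gamma_S$. A valid static set must therefore contain every $x_\ell$, so $C\ge g$.

*Policy.* Always sense the markers. Sense $x_\ell$ exactly when the markers since the last reset, or since the start, spell the tree path to a vertex on the branch of $\ell$.

Suppose that two runs with equal observations end in $e_j$ and $b_j$. Since the last reset, their strings are $uwx_\ell$ and $u'w$ for one marker string $w$. Here $\ell=(\delta(a_1,w),\delta(b_1,w))$. A tree marker is defined at both $a$ and $b$ only if its edge leaves $(a,b)$. Hence $w$ spells the tree path to $\ell$.

The last $d$ markers of $w$ enter the $d$ vertices of that branch. Every command that can govern $x_\ell$ therefore contains it. So the observations differ, a contradiction. The policy is valid.

*Cost.* Each command costs $0$ or $1$. Between resets, the times with a command of cost $1$ form an interval of length at most $d+1$. It consists of at most $d$ branch markers and one event $x_\ell$, after which only a reset is possible. Commands from this interval govern at most $2d$ steps.

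Each such interval is preceded by at least $L$ events since the last reset. Hence $V(D)\le2d/L\le4d/k^2$, and $C/V(D)\ge k^4/(16d^2)$. ∎

### F. Proof of Theorem 2

For (1), we may assume $C>0$. Then $\mathcal T\neq\emptyset$, and $Q_r$ is the strongly connected component of $q_0$ and contains a cycle.

Let $\pi$ be valid, and let $\rho$ be a run ending in $q_0$ with observation $o$. Define $\pi_o(w)=\pi(ow)$. Any run of $\pi_o$ can be appended to $\rho$ by adding the length of $\rho$ to each $\tau_i$. Hence $\pi_o$ is valid.

Append the run that Proposition 1 gives for $\pi_o$. Freeze its final command for $d$ events inside $Q_r$. Then return promptly to $q_0$ in at most $n-1$ events. This extension has length at most $4N+d+n-1\le6N$ and cost at least $d^2C/(7N)$. Starting with the empty run and repeating gives $J(\pi)\ge d^2C/(42N^2)$.

The upper bound in (2) follows from (1) when $d$ is at most the number of pairs of the plant, and from Theorem 1 otherwise.

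For the lower bound, a two-state cycle with its two states forbidden has $C>0$ under unit costs. Thus $\mathcal R(n,D)\ge1$. Put $k=\lfloor(n-1)/3\rfloor$, so that $n\le3k+3$.

- If $k^2<2d$, then $n^2\le18(k^2+1)\le36d$, and nothing more is needed.
- Otherwise $k\ge2$, so $k\ge2n/9$. Proposition 2 gives $\mathcal R(n,D)\ge(n^2/(81d))^2$.

For unit costs, replace each $x_\ell$ by $M$ parallel events. Then $C\ge Mg$ and $V(D)\le2dM/L+k^2$, because there are at most $k^2$ markers. Letting $M\to\infty$ gives the same bound on the supremum. ∎

### G. Proof of Theorem 3

For statement 1, Theorem 1 shows that $V(D)\ge\beta$ exactly when some vertex $(q,X)$ on a cycle of $\mathcal H$ has $\gamma(X)\ge\beta$. Vertices have polynomial size. A path to the vertex and a cycle through it can be guessed step by step, and $\gamma(X)$ is found by enumerating sensor sets. Savitch's theorem gives the claim.

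We prove statements 2 and 3 by one reduction.

**Step 1: the source problem.** The following is undecidable [16, Thm. 2]. Given a nondeterministic automaton over three letters, with transition weights in $\{-1,0,1\}$ and all states initial and final, does every nonempty word label a path of nonnegative total weight?

Encode the letters by a surjection from $\{0,1\}^2$. From each original state, the first bit leads with weight $0$ to a non-initial state that remembers the state and the bit. The second bit performs an original transition with its weight. For the resulting automaton $\mathcal A$, the answers yes and no give, respectively:

- **(Y)** Every binary word labels a path of nonnegative weight from an initial state.
- **(N)** There is a nonempty word $\zeta$ such that every path from an initial state, labelled by the length-$\ell$ prefix of $\zeta^\omega$, has weight at most $-\ell/|\zeta|+|\zeta|+1$.

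For (N), let $\zeta$ encode a word with no path of nonnegative weight. Each complete copy of $\zeta$ then contributes at most $-1$.

**Step 2: the plant.** Fix $D$ and put $\lambda=\lceil\log_2(2d)\rceil$. The observable events, all of cost one, are:

- the markers $m_1,\dots,m_{2d},\bar m,\bot$;
- two events $x_0,x_1$;
- the *alarms* $y_j,y'_j$ for $1\le j\le\lambda$.

The marker $m_i$ has *index* $i$, the marker $\bar m$ has index $d+1$, and $\bot$ has no index. A string is *orderly* if it consists of markers whose indices form a prefix of $(1,2,\dots,2d)^\omega$. Each block of $2d$ markers is a *round*.

Distinct unobservable events lead from $q_0$ to the start states of the following four parts.

1. *Parity.* There are states $z_0$ (start) and $z_1$, and every marker exchanges them. The pair $\{z_0,z_1\}$ is forbidden.

2. *Guards.* Guard $j$ has states $g_{j,0}$ (start) and $g_{j,1}$. A marker of index $i$ is defined only at the state given by bit $j$ of $i-1$. It leads to the state given by bit $j$ of $i\bmod2d$. Thus a marker string is executable by all guards exactly when it is orderly. From both states, $y_j$ and $y'_j$ lead to a sink $e'$. Every pair of a guard state with $e'$ is forbidden.

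3. *Timer.* Take the least $k$ with $k(k-1)/2\ge d+1$. Choose $d+1$ distinct two-element sets $\{p_i,p'_i\}$ among $k$ states, and define $m_1,\dots,m_d$ as in Example 1. Both $p_0$ and $p'_0$ are start states. Markers of index $d+1$ send $p_d\to p_0$ and $p'_d\to p'_0$. Markers of larger index loop at $p_0$ and $p'_0$. From $p_d$, the strings $x_0x_1$ and $x_1x_0$ lead through new states to a sink $e$. The pair $\{e,p'_d\}$ is forbidden.

4. *Program.* This part contains the states of $\mathcal A$, with the initial ones as start states. Each has self-loops on $m_i$ for $i\ne d+1$. A transition from $p$ to $p'$ with letter $a$ and weight $\kappa$ becomes a chain from $p$ to $p'$. The chain reads $x_a$, then $2+\kappa$ fresh unobservable events, then $m_{d+1}$. Chains with the same $p$ and $a$ share their first edge. Each $p$ also has an *idle* cycle that reads two unobservable events and then $\bar m$.

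The sinks have only a self-loop on $\bot$. Unreachable states are deleted. As in Example 1, a marker string that takes the two timer start states to $\{p_d,p'_d\}$ must end with $m_1\cdots m_d$. Put
$$B=2d+2+2\lambda,\qquad \beta=B+1-\frac1{2d+3}.$$
Here $B$ is the number of markers and alarms.

**Step 3: a valid policy.** For any nonempty binary word $\zeta$, define $\pi_\zeta$ as follows. It always senses all markers. Once it has observed a non-marker, it senses nothing else. On a marker string $w$, it also senses:

- $y_j$ and $y'_j$, if guard $j$ can execute $w$;
- both $x_0$ and $x_1$, if $w$ is not orderly;
- $x_{1-a}$, if $w$ is orderly and ends with a marker of index at most $d$.

In the last case, $a$ is the *current letter*. It is letter number $\ell+1$ of $\zeta^\omega$, where $\ell$ counts the occurrences of $m_{d+1}$ in $w$. Commands of this last kind cost $B+1$. All others cost at most $B$, because a marker string that is not orderly stops at least one guard.

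The parity pair is not confused, since all markers are seen. A run ending in $e'$ contains an alarm that was present in every earlier command. That alarm is observed, whereas a run ending in a guard state has no alarm.

Suppose that $\{e,p'_d\}$ is confused. The common observation is then a marker string $w$ without $\bot$. One run reaches $p_d$ by $w$ and then executes $x_0$ and $x_1$, in some order, unobserved. The other reaches $p'_d$ by $w$. Hence $w$ ends with $m_1\cdots m_d$. Both $x$-events are governed by commands issued for the last $d$ nonempty prefixes of $w$. These commands have an $x$-sensor in common, so one of the two events is observed. This is a contradiction.

Thus $\pi_\zeta$ is valid. In particular, the standing assumption holds.

**Step 4: (N) implies $V(D)<\beta$.** Take $\zeta$ from (N) and a run of $\pi_\zeta$ of length $t$. Let $t_0\le t$ be the last time at which the observation is orderly. After time $t_0+d$, each step costs at most $B$.

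Up to time $t_0$, the run consists of its first event, some number $M$ of complete rounds, and a remainder of bounded length. In a complete round, non-markers can occur only just before the marker of index $d+1$. The first event of a round is therefore governed by the initial command, or by a command issued after a marker of index above $d$. It costs at most $B$. So the first $t_0$ steps cost at most $(B+1)t_0-M$.

An idle round, or a round outside the program, has length at most $2d+2$. A round that simulates a transition of weight $\kappa$ has length $2d+3+\kappa$. Its event $x_a$ directly follows $m_1\cdots m_d$ and is unobserved, so $a$ is the current letter. The simulated transitions thus form a path labelled by a prefix of $\zeta^\omega$. By (N),
$$t_0\le\bigl(2d+3-1/|\zeta|\bigr)M+O(1),$$
with a constant independent of the run. It follows that
$$J(\pi_\zeta)\le B+1-\frac1{2d+3-1/|\zeta|}<\beta .$$

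**Step 5: (Y) implies $V(D)\ge\beta$.** Let $\pi$ be valid. By induction on a marker string $w$, the command $\pi(w)$ contains every marker. Otherwise the prompt parity run on $w$, and its extension by a missing marker, would confuse $\{z_0,z_1\}$. If $w$ is orderly, the prompt guard runs show in the same way that $\pi(w)$ contains every alarm.

Let $w$ consist of complete rounds, and put $W_i=\pi(wm_1\cdots m_i)$ for $1\le i\le d$. We claim that
$$x_a\notin W_i,\quad x_{1-a}\notin W_j,\quad i\le j\qquad\Longrightarrow\qquad i=j=1<d. \tag{4}$$
To see this, run promptly on $wm_1\cdots m_d$ from both timer start states. Extend the run at $p_d$ by $x_ax_{1-a}$. The first event may be governed by $W_i$. The second may be governed by $W_j$ if $j\ge2$, and also, by a prompt step, if $j=d=1$. In either case both events are unobserved and $\{e,p'_d\}$ is confused. This proves (4).

Call the round following $w$ an *$a$-round* if every $W_i$ contains $x_{1-a}$ and none contains $x_a$. If it is neither a $0$-round nor a $1$-round, call it *wasteful*. By (4), a wasteful round satisfies one of the following:

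- (i) one $x$-sensor lies in every $W_i$, and the other lies in at least one;
- (ii) $d\ge2$, and $W_2,\dots,W_d$ all contain both $x$-sensors.

Build an infinite orderly string round by round. At index $d+1$, use $m_{d+1}$ in an $a$-round and $\bar m$ in a wasteful round.

Fix $M$. The letters of the $a$-rounds among the first $M$ rounds form a binary word. By (Y), it labels a path of nonnegative weight from an initial state. Follow this path in the program, taking the idle cycle in wasteful rounds.

In each round, use prompt steps until just before the marker of index $d+1$. Then freeze $W_d$ for the last $d$ markers. Each event $x_a$ is governed by $W_d$ and is unobserved. So the observation is the orderly string we built.

Consider a round of length $\ell$. Every step costs at least $B$. Every step but the first is governed by some $W_i$, and each $W_i$ governs at least one step.

- An $a$-round with weight $\kappa$ has $\ell=2d+3+\kappa$. It costs at least $(B+1)\ell-1=\beta\ell+\kappa/(2d+3)$.
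- A wasteful round of type (i) costs at least $(B+1)\ell\ge\beta\ell$.
- A wasteful round of type (ii) costs at least $B\ell+2(\ell-2)\ge\beta\ell$, since $\ell\ge4$.

The weights have a nonnegative sum. So this run, of length $t$, costs at least $\beta(t-1)$. Since $M$ is arbitrary, $J(\pi)\ge\beta$.

**Step 6: counting states.** Steps 4 and 5 show that $V(D)<\beta$ exactly when the answer to the source problem is no. This proves statement 3.

The plant has $n\le\sqrt{2D}+O(\log(D+2))+c_{\mathcal A}$ states, where $c_{\mathcal A}$ does not depend on $D$. We may take $\epsilon$ rational. Given $\mathcal A$, increase $D$ until $D\ge(1/2-\epsilon)n^2$. This search terminates, which proves statement 2. ∎

### H. Proof of Corollary 2

Take an instance $(G,\mathcal T)$ from Appendix G with $D=0$. Add a normal sink and a faulty sink, each with an unobservable self-loop. For every $\theta=\{p,p'\}\in\mathcal T$, add an observable event $\eta_\theta$ and the following paths, where each $f$ is a fresh unobservable fault event:

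- $f\eta_\theta$ from $p$ to the faulty sink;
- $\eta_\theta$ from $p'$ to the normal sink;
- $f\eta_\theta\eta_\theta$ from every state of $G$ to the faulty sink.

A policy achieving $2$-diagnosability must sense every $\eta_\theta$ after every string of $G$, or the third path would be invisible. It must also be valid for $(G,\mathcal T)$. Otherwise the first path, followed by the sink's self-loop, would be confused with the second. Its cost is therefore at least $V(0)+|\mathcal T|$.

Conversely, add all the sensors $\eta_\theta$ to a valid policy, and keep only these once one of them has fired. A string with at least two events after a fault has one of two observations. The first is $o\eta_\theta\eta_\theta$, which no fault-free string produces. The second is $o\eta_\theta$, where $o$ is observed on a run ending in $p$. A fault-free string with this observation would require a run ending in $p'$ with observation $o$, contrary to validity.

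The optimal diagnosis cost is thus $V(0)+|\mathcal T|$, and Theorem 3 applies. ∎

### I. Proof of Theorem 4

Let the plant repeat a cycle through $q_0$, with prompt steps for all agents. At any time, let $q$ be the state and let $S_1,\dots,S_m$ be the commands of a valid joint policy. We show that these commands form a valid static joint policy.

Suppose not. Since $q_0$ is reachable from $q$, there are strings $u,u_1,\dots,u_m$ from $q$ that end in a tuple of $\mathcal T'$ and satisfy $P_{S_i}(u)=P_{S_i}(u_i)$ for all $i$.

Such strings correspond to paths from $(q,\dots,q)$ in a graph on $Q^{m+1}$ with two kinds of edges. In the first, an event $\sigma$ moves coordinate $0$ together with every coordinate $i$ for which $\sigma\in S_i$. In the second, an event $\sigma\notin S_i$ moves coordinate $i$ alone. A shortest path gives strings of length less than $n^{m+1}$. Freezing each $S_i$ along $u$ and along $u_i$ then contradicts validity.

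Every step of the cyclic run therefore costs at least as much as the cheapest valid static joint policy. That policy is optimal. ∎
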